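# Posted Prices Cannot Learn What Online Auctions Can

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a seller of $m$ digital goods who meets buyers one at a time and competes with the best fixed item prices. For a single good, Blum, Kumar, Rudra and Wu showed that it hardly matters whether the seller collects bids or only posts prices: both give competitive ratio $1+\epsilon$ with a small additive loss. We show that this equivalence fails completely for many goods, even when they are gross substitutes.

Let each buyer's total value lie in $[1,h]$, with $h$ at most polynomial in $m$. An auction is still $(1+\epsilon)$-competitive with loss nearly linear in $mh$. A seller who posts arbitrary bundle prices, or otherwise receives polynomially many bits per buyer, needs loss $\exp(\Omega(m/\log^2 h))$ to reach ratio $(1-\epsilon)(1+\ln h)$. A random price achieves $1+\ln h$ with no learning at all. For posted item prices, the optimal ratio with polynomial loss is $(1+o(1))\ln(mh)$, again attained without learning. For unit-demand buyers we prove a weaker separation, and show that a constant ratio with polynomial loss would imply a linear lower bound on Arthur–Merlin communication.

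## 1 Introduction

A seller who does not know the demand for her goods must learn it from her customers. She can ask them for bids, or she can post prices and watch what they buy. Bids are more informative, but posted prices require much less trust. How much revenue does the seller give up by posting prices?

For one good in unlimited supply, the answer is very little. Bar-Yossef et al. [6] introduced online auctions for such a good. Blum et al. [8] showed that both an auction and a posted price mechanism can earn nearly as much as the best fixed price, less an additive term nearly linear in the largest value. Later work sharpened these guarantees [7,9,17], and Dai et al. [11] showed that posted menus with two or three options match the regret rates of full information. In this paper, we ask whether the same holds for a seller with a catalog of goods.

In our model there are $m\ge2$ goods in unlimited supply, and $n$ buyers arrive in sequence. Each buyer has a monotone valuation $v:2^{[m]}\to\mathbb R_{\ge0}$, with $v(\emptyset)=0$ and $v([m])\in[1,h]$, where $h\ge2$. At item prices $p\in[0,\infty]^m$, he takes a bundle $S$ maximizing $v(S)-p(S)$ and pays $\mathrm{rev}(p,v)=p(S)$. Ties go to the more expensive bundle, and then to the bundle minimizing $\sum_{e\in S}2^e$. The benchmark for a sequence $\bar v$ is

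$$\mathcal F(\bar v)=\sup_p\sum_{i=1}^n \mathrm{rev}(p,v_i).$$

A mechanism $A$ with expected revenue $R_A$ is *$c$-competitive with loss $f$* on a class of valuations if $R_A(\bar v)\ge \mathcal F(\bar v)/c-f$ for every sequence from the class. The loss measures how large a market must be before the guarantee means anything.

A *matroid valuation* is a positive multiple of the rank function of a matroid. Sums of matroid valuations on disjoint sets of goods are *gross substitutes* valuations [21], the standard class on which item prices behave well. A valuation is *unit-demand* if a bundle is worth as much as its best good.

In an *online auction*, each buyer reports his whole valuation. Our lower bounds apply to the following broad class of mechanisms that ask for less. In a *$b$-bit mechanism*, the seller announces a protocol to each buyer, chosen in light of everything she has seen so far. The protocol may be interactive and may use secret coins. The buyer sends at most $b$ bits, which together with the coins determine his bundle and a payment in $[0,h]$. He may always leave with nothing, and he follows a pure strategy that maximizes his expected utility. Posted item prices and posted bundle prices are $m$-bit mechanisms. A posted menu of $2^b$ lotteries is a $b$-bit mechanism.

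In Section 2, we record that the auction of [8] extends to many goods. In Section 3, we prove our main results, Theorems 5 and 6. For gross substitutes buyers and $h$ at most polynomial in $m$, they determine the best ratio attainable with polynomial loss as $m\to\infty$.

| Mechanism | Optimal ratio | Attained by |
|---|---|---|
| Online auction | $1+o(1)$ | weighted majority |
| Bundle prices, or any $\mathrm{poly}(m)$-bit mechanism | $(1+o(1))(1+\ln h)$ | a random price for the whole catalog |
| Item prices | $(1+o(1))\ln(mh)$ | a random common price per good |

The mechanisms in the last two rows ignore everything they observe. In the worst case, then, purchase data has no value in a market of polynomial size. The lower bounds hold for i.i.d. buyers. They do not depend on valuations being hard to describe: in the hard instance for bundle prices, a full bid takes at most $5m$ bits. In Section 4, we turn to unit-demand buyers, for whom our results are partial.

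Earlier work on several goods gave online auctions for item pricing [2] and a logarithmic ratio by a single random price [4]. Algorithms that learn from purchases or threshold queries are known, but their worst-case bounds are exponential in the dimension [10,22], or they assume that values for different goods are independent [26]. We know of no earlier result excluding a constant ratio with polynomial loss. Dughmi et al. [13] prove an exponential sample bound against the optimal mechanism, but that benchmark is hard even with full information. For welfare, in contrast, gross substitutes need only polynomial communication [19], and good prices can be learned from polynomially many purchases under concavity assumptions [23].

Our proofs plant a price vector that extracts almost the entire value of almost every buyer, inside a market that looks like one where no price discrimination is possible. The planting adapts the matroids of Balcan and Harvey [5]. The proof that short messages do not reveal the planted vector follows the approach of lower bounds for learning under communication constraints [24,25].

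## 2 Sealed bids: the full information game

We treat each vector in a finite set $X$ of item prices as an expert. Let $\ell=|X|$, and let $\mathcal F_X$ be the revenue of the best vector in $X$. Figure 1 gives the resulting auction. It is truthful, since each bidder receives his favorite bundle at prices that do not depend on his bid.

> **Algorithm WM**
> **Parameters:** a real $\alpha\in(0,1]$ and a finite set $X$ of price vectors.
> **Initialization:** give every $p\in X$ weight 1.
> **For each bidder:**
>   Draw $p\in X$ with probability proportional to its weight.
>   Receive the bid $v$, and sell the bundle that $v$ demands at $p$.
>   Multiply the weight of every $p'\in X$ by $(1+\alpha)^{\mathrm{rev}(p',v)/h}$.

Fig. 1. **WM** for many goods

Algorithm **Exp3** [1] has an additional parameter $\gamma\in(0,1]$. It uses only the revenue of the vector it draws, so it can be run with posted prices. For any $\ell$ experts with gains in $[0,h]$, the two algorithms satisfy [8, Theorems 1 and 5]

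$$R_{\mathbf{WM}}\ge(1-\tfrac\alpha2)\mathcal F_X-\frac{h\ln\ell}{\alpha},\qquad R_{\mathbf{Exp3}}\ge(1-\gamma-\tfrac\alpha2)\mathcal F_X-\frac{h\ell\ln\ell}{\alpha\gamma}.$$

The next theorem is a routine combination of these bounds with a rounding argument attributed to Nisan in [3]. We include it for comparison with the lower bounds.

**Theorem 1** *For every $\epsilon\in(0,\frac12]$ there is a set $X$ with $\ln\ell=O(m\ln(\epsilon^{-1}\ln(mh)))$ for which **WM** and **Exp3** are $(1+\epsilon)$-competitive on all valuations, with losses $O(\epsilon^{-1}h\ln\ell)$ and $O(\epsilon^{-2}h\ell\ln\ell)$ respectively.*

**Proof.** Let $\delta=\alpha=\gamma=\epsilon/20$. Given $p$, define $p'$ as follows. Prices above $h$ become $\infty$, and prices below $\delta^2/m^2$ become 0. Every other price is multiplied by $1-\delta$ and rounded down to an integer power of $1-\delta^2$. The set $X$ of possible results has the stated size, and every bundle $T$ with $p'(T)<\infty$ satisfies

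$$(1-\delta-\delta^2)p(T)-\delta^2/m\le p'(T)\le(1-\delta)p(T).$$

Suppose a buyer takes $S$ at $p$ and $S'$ at $p'$. Adding his two optimality conditions gives $p(S)-p'(S)\le p(S')-p'(S')$. Hence $\delta p(S)\le(\delta+\delta^2)p(S')+\delta^2/m$, and so $p'(S')\ge(1-2\delta)p(S)-2\delta/m$.

If every good costs $1/(2m)$, every buyer buys something. Thus $\mathcal F\ge n/(2m)$, and $\mathcal F_X\ge(1-6\delta)\mathcal F$. The theorem follows from the two bounds above. □

## 3 Posted menus: the partial information game

The loss of **Exp3** in Theorem 1 is exponential in $m$. At the other extreme, a seller can decline to learn. Part (a) below is folklore, and part (b) is essentially due to Balcan et al. [4].

**Theorem 2** *On all valuations, and with loss 0: (a) a random price for the bundle $[m]$ is $(1+\ln h)$-competitive; (b) a random common price per good is $(1+o(1))\ln(mh)$-competitive.*

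**Proof.** We use $\mathcal F\le\sum_i v_i([m])$. For (a), post price 1 with probability $1/(1+\ln h)$, and give prices $s\in(1,h]$ density $1/(s(1+\ln h))$. A buyer then pays $v([m])/(1+\ln h)$ in expectation.

For (b), let $\delta=1/\ln m$, and give $s\in[\delta/m,h]$ density $1/(s\ln(mh/\delta))$. The buyer's utility $U(s)$ is piecewise linear, and $-U'(s)$ is the number of goods he buys. His expected payment is therefore $(U(\delta/m)-U(h))/\ln(mh/\delta)$. Here $U(h)=0$ and $U(\delta/m)\ge(1-\delta)v([m])$. □

We will show that with polynomial loss, neither ratio can be improved by any constant factor. We begin with a general way of hiding a price vector.

Fix a range $H>1$ and a number of *levels* $L\ge2$. Level $j\in[L]$ has value $s_j=H^{(j-1)/(L-1)}$. Let $\pi$ be the equal-revenue distribution on levels, under which the level is at least $j$ with probability $1/s_j$. Its mean value is

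$$\Lambda=\sum_j\pi_js_j=1+(L-1)\big(1-H^{-1/(L-1)}\big).$$

A *labeled family* consists of a set of $K$ *keys* and a finite set of *seeds*. Each seed $y$ determines a valuation $u_y$ with $u_y([m])=1$, and a label $g_y(x)\in[L]$ for each key $x$. We require each $g_y(x)$ to be uniform when $y$ is uniform. For $t\ge2$, the family is *$(t,M)$-spread* if, for every level $j$ and every real vector $w$ indexed by keys,

$$\Big(\mathbb E_y\Big|\sum_x w_x\big(\mathbf 1[g_y(x)=j]-\tfrac1L\big)\Big|^t\Big)^{1/t}\le M\|w\|_2. \tag{1}$$

Given $\eta\in(0,1)$, each key $x$ defines a distribution $P_x$ of buyers. First draw a level $j$ from $\pi$. With probability $1-\eta$, draw a uniform seed $y$ subject to $g_y(x)=j$. Otherwise, draw a uniform seed with no condition. The buyer's valuation is $s_ju_y$.

**Lemma 3** *Fix a $(t,M)$-spread family and a $b$-bit mechanism with payments in $[0,H]$. Draw a uniform key $x$, and then draw buyers independently from $P_x$. Let*

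$$N=\frac{\eta^3K}{H^2L^2M^2\,4^{b/t}}.$$

*Then each of the first $\lfloor N\rfloor$ buyers pays at most $1+\eta$ in expectation. This holds even if the seller is told each buyer's level after dealing with him.*

**Proof.** Let $P_0$ be the distribution in which the seed is uniform and independent of the level. We first show, by Myerson's argument [18], that a buyer from $P_0$ pays at most 1 in expectation.

Fix the announced protocol and the seed $y$. For the buyer $s_ju_y$, let $\lambda_j\in[0,1]$ be the expected $u_y$-value of his bundle, and let $U_j\ge0$ be his expected utility. Level $j+1$ can imitate level $j$, so $U_{j+1}\ge U_j+(s_{j+1}-s_j)\lambda_j$. Therefore

$$\sum_j\pi_jU_j\ \ge\ \sum_{j<L}\frac{s_{j+1}-s_j}{s_{j+1}}\lambda_j\ =\ \sum_{j<L}\pi_js_j\lambda_j.$$

The expected payment is $\sum_j\pi_j(s_j\lambda_j-U_j)\le\pi_Ls_L\lambda_L\le1$.

We next compare what the seller sees under $P_0$ and under $P_x$. Fix the history, the seller's coins for the current buyer, and his level $j$. His message then partitions the seeds into at most $2^b$ nonempty sets. Let $Q_0$ and $Q_x$ be the distributions of the message in the two cases. For a set $E$ of the partition, write

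$$\mu=Q_0(E),\qquad \xi_x=\mathbf 1[g_y(x)=j]-\tfrac1L,\qquad w_x=\mathbb E_y[\mathbf 1_E\,\xi_x].$$

Then $Q_x(E)=\mu+(1-\eta)Lw_x$, and also $Q_x(E)\ge\eta\mu$. By Hölder's inequality and (1),

$$\|w\|_2^2=\mathbb E_y\Big[\mathbf 1_E\sum_xw_x\xi_x\Big]\le\mu^{1-1/t}M\|w\|_2.$$

Hence

$$\sum_x\frac{(Q_0(E)-Q_x(E))^2}{Q_x(E)}\le\frac{L^2\|w\|_2^2}{\eta\mu}\le\frac{L^2M^2}{\eta}\,\mu^{1-2/t}.$$

By concavity, the sum of $\mu^{1-2/t}$ over the partition is at most $(2^b)^{2/t}$. Since relative entropy is at most $\chi^2$-divergence,

$$\frac1K\sum_x\mathrm{KL}(Q_0\|Q_x)\le\frac{L^2M^24^{b/t}}{\eta K}=\frac{\eta^2}{H^2N}. \tag{2}$$

Let $T_0$ and $T_x$ be the distributions of the full record of coins, levels and messages for the first $\lfloor N\rfloor$ buyers. Coins and levels have the same conditional distributions under both. The chain rule therefore writes $\mathrm{KL}(T_0\|T_x)$ as a sum of $\lfloor N\rfloor$ expectations of $\mathrm{KL}(Q_0\|Q_x)$. These expectations are taken under $T_0$, which does not depend on $x$. So by (2), the average of $\mathrm{KL}(T_0\|T_x)$ over keys is at most $\eta^2/H^2$.

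By Pinsker's and Jensen's inequalities, the average total variation distance between $T_0$ and $T_x$ is at most $\eta/H$. Each payment is a function of the record and lies in $[0,H]$. Its expectation is thus at most $1+\eta$. □

We use the lemma as follows. Suppose each key $x$ has a price vector $p^x$, and let $\beta=\mathbb E_x\mathbb E_{v\sim P_x}\mathrm{rev}(p^x,v)$. On $n=\lfloor N\rfloor$ buyers, $\mathbb E\,\mathcal F\ge\beta n$, while the mechanism earns at most $(1+\eta)n$. So for a $c$-competitive $b$-bit mechanism with loss $f$,

$$\beta\ge(1+2\eta)c\quad\Longrightarrow\quad f\ge\eta\lfloor N\rfloor\ge\eta N-1. \tag{3}$$

It remains to find valuations for which $p^x$ charges each buyer according to his label $g_y(x)$. With complements this is easy. Represent each key by a bundle, none containing another, and add one toll good per level. Let the buyer want the bundle of any key $x$ together with toll $g_y(x)$. Then $p^x$ gives away the bundle of $x$, charges $s_j$ for toll $j$, and withholds everything else.

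With substitutes, a cheap good can never make an expensive good more attractive. We will instead make the cheap goods of $p^x$ nearly redundant with one another. This must be arranged for exponentially many keys at once, with arbitrary labels. The following variant of the construction in [5] allows it.

**Lemma 4** *Let $k,\tau$ be positive integers, and let $a=2\tau k$ and $r=\tau^2k$. Let $(A_x)$ be a finite family of subsets of $[m]$, any two of which share at most $k$ elements. There is a matroid on $[m]$ of rank at most $r$ in which*

*(i) every $A_x$ has rank at most $a$, and*

*(ii) every set of size $r$ that meets each $A_x$ in at most $k$ elements is independent.*

**Proof.** For a set $J$ of indices, let $A(J)=\bigcup_{x\in J}A_x$. Define

$$\Phi(S,J)=|S\cup A(J)|-\sum_{x\in J}(|A_x|-a),\qquad \rho(S)=\min\Big\{r,\ \min_{|J|\le\tau}\Phi(S,J)\Big\}.$$

The function $\Phi$ is a coverage function minus an additive function, so it is submodular in the pair $(S,J)$. For $|J|\le2\tau$,

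$$\Phi(S,J)\ge\Phi(\emptyset,J)\ge a|J|-k\binom{|J|}2\ge\tau k|J|. \tag{4}$$

Thus $\rho$ is nonnegative. It is also monotone and integer-valued, and taking $J=\emptyset$ gives $\rho(S)\le|S|$. By (4), $\Phi(S,J)\ge r$ when $\tau\le|J|\le2\tau$. Hence $\rho(S)\le\Phi(S,J)$ for all $|J|\le2\tau$.

We check that $\rho(S)+\rho(T)\ge\rho(S\cup T)+\rho(S\cap T)$. If $\rho(S)$ or $\rho(T)$ equals $r$, this follows from monotonicity. Otherwise, take minimizers $J$ and $J'$ of size at most $\tau$. Then

$$\rho(S)+\rho(T)\ge\Phi(S\cup T,J\cup J')+\Phi(S\cap T,J\cap J')\ge\rho(S\cup T)+\rho(S\cap T).$$

So $\rho$ is the rank function of a matroid. Part (i) holds because $\Phi(A_x,\{x\})=a$. For a set $S$ as in (ii) and $|J|\le\tau$, inequality (4) gives

$$\Phi(S,J)=\Phi(\emptyset,J)+|S\setminus A(J)|\ge\tau k|J|+r-k|J|\ge r.$$

Hence $\rho(S)=r$. □

**Theorem 5** *There is an absolute constant $C$ such that the following holds for all $\epsilon\in(0,1)$, $h\ge2$, $m\ge C\epsilon^{-7}\ln^3h$ and $b\ge1$. If a $b$-bit mechanism is $(1-\epsilon)(1+\ln h)$-competitive with loss $f$ on matroid valuations, then*

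$$b\,(f+1)\ \ge\ \exp\Big(\frac{\epsilon^6m}{C\ln^2h}\Big).$$

*This holds even on a fixed class of at most $2^{4b+m}$ matroid valuations.*

**Proof.** *Parameters.* Let $H=h$ and $\eta=1/\lceil5/\epsilon\rceil$. Let $L$ be the least power of two with $L-1\ge(\ln h)/\eta$. Then $L\le3(\ln h)/\eta$. Since $1-e^{-z}\ge z(1-z/2)$, we also have $\Lambda\ge(1-\eta)(1+\ln h)$. Set

$$k=\Big\lfloor\frac{\eta^4m}{96L^2}\Big\rfloor,\qquad\tau=\frac2\eta,\qquad r=\tau^2k,\qquad a=2\tau k=\eta r,\qquad q=6L\tau^2.$$

Then $Lrq\le m$ and $k=\Omega(\epsilon^6m/\ln^2h)$. For $C$ large, the assumption on $m$ makes $k$ at least a large multiple of $\epsilon^{-1}\ln h$, so that

$$2^{k/4}\ge6h^2L^2\eta^{-4}. \tag{5}$$

*Keys.* Consider words of length $Lr$ over the alphabet $[q]$. The fraction of words that agree with a given word in $k$ or more positions is at most $\binom{Lr}kq^{-k}\le(e/6)^k\le2^{-k}$. We can therefore greedily choose $K=2^k$ words, any two of which agree in fewer than $k$ positions. These are the keys.

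Identify $Lrq$ of the goods with the pairs in $[Lr]\times[q]$, and split the positions into $L$ blocks of size $r$. For a key $x$, let $B^x_j$ be the set of the $r$ goods $(i,x_i)$ with $i$ in block $j$. The vector $p^x$ charges $s_j/r$ for each good in $B^x_j$, for every $j$, and $\infty$ for all other goods.

*Labels.* Identify the keys with the field $\mathbb F_{2^k}$, and let $t=2\lceil2b/k\rceil$. A seed $y$ is a polynomial of degree less than $t$ over this field. The label $g_y(x)$ is given by the first $\log_2L$ bits of $y(x)$. The labels are then uniform and $t$-wise independent.

Since $t$ is even, the moment in (1) is the same as for fully independent labels. In that case, subtracting an independent copy of the sum does not decrease the moment. It produces a sum of independent symmetric terms bounded by $|w_x|$. By Khintchine's inequality, (1) holds with $M=\sqrt t$.

*Valuations.* For a seed $y$, let

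$$A_x=\bigcup_{j<g_y(x)}B^x_j$$

for each key $x$. Any two of these sets share fewer than $k$ goods. Let $\rho_y$ be the rank function given by Lemma 4, and let $u_y=\rho_y/r$.

If $j=g_y(x)$, then $B^x_j$ is disjoint from $A_x$ and meets every other $A_{x'}$ in fewer than $k$ goods. So $B^x_j$ is a basis, and in particular $u_y([m])=1$. A valuation $s_ju_y$ is specified by $tk+\log_2L\le4b+3k\le4b+m$ bits.

*Revenue of $p^x$.* Consider a buyer $s_ju_y$ with $g_y(x)=j$, and let $S$ be the bundle he takes at $p^x$. Every marginal value of this buyer is $0$ or $s_j/r$, and every price is positive. So $S$ is independent and lies in $A_x\cup B^x_j$.

If $|S|<r$, some good of the basis $B^x_j$ extends $S$ to a larger independent set. This leaves the utility unchanged and raises the payment, contrary to the tie-breaking rule. Hence $|S|=r$. At most $a=\eta r$ of these goods lie in $A_x$, so the buyer pays at least $(1-\eta)s_j$. Therefore

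$$\beta\ge(1-\eta)^2\Lambda\ge(1-3\eta)(1+\ln h)\ge(1+2\eta)(1-\epsilon)(1+\ln h), \tag{6}$$

where the last step uses $\epsilon\ge5\eta$.

*Conclusion.* We have $t\le6b$ and $4^{b/t}\le2^{k/2}$. By (5),

$$\eta N\ge\frac{\eta^42^{k/2}}{6b\,h^2L^2}\ge\frac{2^{k/4}}b. \tag{7}$$

Now (3) gives $b(f+1)\ge2^{k/4}$, and the theorem follows. □

For fixed $\epsilon$ and polynomial $h$, Theorems 1, 2 and 5 give an all-or-nothing picture of posted bundle prices. Ratio $1+\ln h$ requires no loss. Any constant-factor improvement requires loss $\exp(m^{1-o(1)})$, and loss $\exp(m^{1+o(1)})$ already suffices for ratio $1+\epsilon$.

The dependence on communication is also sharp. On the class in Theorem 5, **WM** needs only $4b+m$ bits per bidder. So for any polynomial $b\ge m$, messages five times as long turn an exponential loss into a nearly linear one.

The theorem also applies when $\ln h$ is a small constant times $m^{1/3}$. For any fixed polynomial bounds on $b$ and $f$ in terms of $m$ and $h$, the worst-case ratio over $h$ is therefore $\Omega(m^{1/3})$.

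If the seller may post only item prices, her ratio is unbounded even when $h=2$.

**Theorem 6** *Fix $\epsilon\in(0,1)$ and let $\delta=\epsilon/10$. For all large $m$ and all $2\le h\le\exp(m^\delta)$, every posted item price mechanism that is $(1-\epsilon)\ln(mh)$-competitive on gross substitutes valuations has loss at least $\exp(m^\delta)$.*

**Proof.** Let $m_0=\lceil m^{\epsilon/3}\rceil$. Form $D=\lfloor m/m_0\rfloor$ disjoint *departments* of $m_0$ goods each, and let any remaining goods be worthless. Put $H=D(h-1)$. For large $m$,

$$(1-\tfrac\epsilon2)\ln(mh)\le\ln H\le2m^\delta.$$

In each department we use the construction of Theorem 5, with $m_0$ goods, range $H$, accuracy $\epsilon/2$ and $b=m_0$. This is allowed because $3\delta<\epsilon/3$. The departments receive independent uniform keys.

A buyer is generated as follows. Let $\sigma:[0,1)\to[L]$ be a nondecreasing map that sends the uniform distribution to $\pi$. Draw $\theta$ uniformly from $[0,1)$, and give the buyer level $\sigma((\theta+i/D)\bmod1)$ in department $i$. Given the levels, draw the seeds independently, each by the rule of $P_x$ for its department's key. Add up the $D$ resulting valuations.

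The points $(\theta+i/D)\bmod 1$ fall one in each of the $D$ equal subintervals of $[0,1)$. By monotonicity, the total value lies in $[Z,Z+H]$, where $Z=\sum_{i=0}^{D-1}s_{\sigma(i/D)}\in[D,DH]$. After dividing by $Z$, we have a gross substitutes valuation with total value in $[1,1+H/D]=[1,h]$.

At item prices, the buyer's choice splits into a separate choice in each department. Fix one department and the keys of all the others. A seller of this department alone, who is told the level after each sale, can sample the rest of the buyer from its conditional distribution. She can thus simulate the given mechanism, and doing so is an $m_0$-bit mechanism.

Apply Lemma 3 to each department. On $n=\lfloor N\rfloor$ buyers, the given mechanism earns at most $(1+\eta)nD/Z$ in expectation. On the other hand, by (6) the planted price vectors together earn at least

$$(1+2\eta)(1-\tfrac\epsilon2)(1+\ln H)\frac{nD}Z\ \ge\ (1+2\eta)(1-\epsilon)\ln(mh)\frac{nD}Z.$$

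So the loss is at least $\eta nD/Z\ge\eta n/H$. By (7), this is at least $(2^{k/4}/m_0-1)/H$, where $k=\Omega(m^{\epsilon/3-2\delta})$. Since $\epsilon/3-2\delta>\delta$, it exceeds $\exp(m^\delta)$ for large $m$. □

## 4 Unit-demand buyers: the single choice game

At item prices, a unit-demand buyer takes at most one good, and so reveals at most $\lceil\log_2(m+1)\rceil$ bits. By Theorem 1, an auction attains any fixed ratio above 1 with loss nearly linear in $m$. For posted prices, the degree of the polynomial must grow without bound as the ratio approaches 1. This remains true if buyers send $m^{0.99}$ bits. The proof uses the correlation between a conjunction and a parity, as in Feldman's lower bound for statistical queries [14].

**Theorem 7** *For every integer $k\ge1$ there is $c_k>0$ such that the following holds for $h=2$ and $m>k$. If a $b$-bit mechanism is $(1+2^{-k-2})$-competitive with loss $f$ on unit-demand valuations, then $f+1\ge c_k(m/b)^k$.*

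**Proof.** Take $H=L=2$ and $\eta=2^{-k-3}$. A seed is a subset $y\subseteq[m-1]$. Let $u_y(S)$ be 1 if $S$ meets $y\cup\{m\}$, and 0 otherwise. A key is a $k$-subset $x\subseteq[m-1]$. Its label is 2 if $|x\cap y|$ is even, and 1 otherwise.

The sum in (1) is a polynomial of degree $k$ in the bits of $y$. For $t\ge2$, the $t$-norm of such a polynomial is at most $(t-1)^{k/2}$ times its 2-norm [20, Theorem 9.21]. So the family is $(2b,(2b)^{k/2})$-spread, and $N=\eta^3\binom{m-1}k/(32(2b)^k)$.

Let $p^x$ charge 1 for the goods in $x$, 2 for good $m$, and $\infty$ for the rest. Every buyer with $x\cap y\ne\emptyset$ pays 1. If $x\cap y=\emptyset$, a buyer of level 2 pays 2 and a buyer of level 1 pays nothing.

The expected payment is thus 1 for an unconditioned seed. For a conditioned seed, the intersection is never empty at level 1, and is empty with probability $2^{1-k}$ at level 2, so the expected payment is $1+2^{-k}$. Hence $\beta=1+(1-\eta)2^{-k}\ge(1+2\eta)^2$, and (3) applies with $c=1+2\eta$. □

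We have not determined whether some constant ratio is attainable with polynomial loss for unit-demand buyers. We can show that a positive answer would settle a long-standing problem in communication complexity.

An *Arthur–Merlin protocol* of cost $\kappa$ for a Boolean function of $(x,y)$ is a distribution over unions of at most $2^\kappa$ rectangles, such that each input is misclassified with probability at most $1/3$. To our knowledge, no superlogarithmic lower bound on this cost is known for any explicit function; see [15]. Let $\mathrm{IP}_d$ denote the inner product on $\mathbb F_2^d$.

**Theorem 8** *Suppose there is a constant $c\ge1$ such that, for every fixed $h$, some posted item price mechanism is $c$-competitive on unit-demand valuations with loss polynomial in $m$. Then every Arthur–Merlin protocol for $\mathrm{IP}_d$ has cost $\Omega(d)$.*

**Proof.** Fix a power of two $L\ge16c$, and let $h=H=2^{L-1}$ and $\eta=\frac12$. Then $\Lambda\ge L/2$. The keys are the nonzero vectors $x\in\mathbb F_2^d$. A seed is a list of $\log_2L$ vectors in $\mathbb F_2^d$, and the label is the list of their inner products with $x$. The labels are uniform and pairwise independent, so (1) holds with $t=2$ and $M=1$.

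Suppose $\mathrm{IP}_{d+1}$ has a protocol of cost $\kappa\ge1$. By fixing the last coordinate, so do $\mathrm{IP}_d$ and its complement. Taking majorities and intersections of constantly many independent copies gives, for each $j$, a protocol for the event $g_y(x)=j$ with cost $O(\kappa)$ and error at most $1/(2L^2)$. Fix the randomness so that all $L$ protocols are correct outside a $1/(2L)$ fraction of the pairs $(x,y)$.

Create a good for each rectangle of each protocol, and one extra good. Then $m=2^{O(\kappa)}$. The unit-demand valuation $u_y$ has value 1 for the extra good and for each rectangle that has $y$ among its columns, and value 0 for the other goods. The vector $p^x$ charges $s_j$ for each rectangle of protocol $j$ that has $x$ among its rows, and $\infty$ for all other goods.

If the protocols are correct on $(x,y)$ and $g_y(x)=j$, then the buyer $s_ju_y$ pays $s_j$. Conditioned on $g_y(x)=j$, they are correct with probability at least $\frac12$. So $\beta\ge\Lambda/4\ge2c$, and (3) gives $f+1=\Omega(2^d/m)$. Since $f$ is polynomial in $m=2^{O(\kappa)}$, we get $\kappa=\Omega(d)$. □

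## 5 Extensions and Conclusions

Lemma 3 bounds the payment of each buyer separately. Our lower bounds therefore persist if the seller may experiment for free on a training sample and is judged only on the next buyer.

The buyers in Theorem 5 can also be made computationally efficient, by using list decoding as in [12]. Fix $\epsilon$, and let $h$ and $b$ be polynomial in $m$. Take the keys to be the Reed–Solomon codewords of the polynomials of degree less than $k$ with 0/1 coefficients, over a field of size between $Lr$ and $2Lr$. This allows $k=\Theta(\sqrt m/\ln h)$, and the same proof gives loss $2^{\Omega(k)}$.

To test a set $S$ of size at most $r$ for independence, note that if $J$ is minimal with $|J|\le\tau$ and $\Phi(S,J)<|S|$, then every $x\in J$ satisfies

$$|A_x\cap S|>a-\tau k=\sqrt{kr}.$$

The Guruswami–Sudan algorithm [16] lists, in polynomial time, all polynomials of degree at most $k$ passing through more than $\sqrt{k|S|}$ points of $S$. Trying all subsets of size at most $\tau$ of the keys on this list decides independence. A buyer can then find an optimal bundle by the greedy algorithm.

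We have shown that the near-equivalence of auctions and posted prices for a single good does not extend to a catalog of substitutes. With bids, a market of nearly linear size suffices to earn almost the revenue of the best item prices. With purchases alone, no market of polynomial size allows a constant-factor improvement on the worst-case guarantee of a random price.

Two questions remain open. One is the optimal ratio for gross substitutes when $\ln h$ exceeds $m^{1/3}$. The other is the optimal ratio for unit-demand buyers, where Theorem 8 suggests that a positive answer will be hard to prove.
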